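# Exact Rates for Early-Stopped EM in Density Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of the early-stopped EM (Richardson–Lucy) algorithm for density deconvolution over Hölder balls, and show that it is not the minimax rate. We consider positive noise densities on the $d$-dimensional torus whose Fourier coefficients decay with order $\beta$, where $\beta>d$ and $\beta\ge2$. For every smoothness $s>0$, the worst-case squared Hellinger error of the best iterate is of order
$$n^{-\bar s/(2\bar s+2\beta+d+\bar sd/(2\beta))},\qquad \bar s=\min\{s,\,6\beta/(2\beta-1)\},$$
whereas the minimax rate is $n^{-s/(2s+2\beta+d)}$. The lower bound holds for all iterates simultaneously, so no stopping rule avoids it. The loss is caused by regions of low density. We quantify it for densities with a zero and for densities with a small positive floor. For $s<\beta$, adding a uniform background to the data removes it.

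## 1 Introduction

Maximizing the likelihood over all mixing distributions gives a discrete estimate (Lindsay, 1983), so estimating a mixing *density* requires regularization. *Explicit* methods add a penalty, a sieve or a smoothing step (Silverman et al., 1990; Koo and Chung, 1998). The *implicit* method leaves the likelihood unchanged, runs the EM algorithm from a smooth density, and stops early. It is known as Richardson–Lucy deconvolution in imaging (Richardson, 1972; Lucy, 1974), as ML-EM in tomography (Shepp and Vardi, 1982), and as smoothing by roughening in empirical Bayes (Laird and Louis, 1991).

For linear iterations such as Landweber's, early stopping attains minimax rates in statistical inverse problems (Bissantz et al., 2007). For EM, the published theory gives monotonicity, convergence of the fitted mixture, and weak convergence of the iterates (Resmerita et al., 2007; Clason et al., 2018; Chae et al., 2018). It leaves open whether some stopping rule makes EM attain the minimax rate over the usual smoothness classes of deconvolution (Fan, 1991).

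In this work, we answer this question in the negative and find the exact rate. We observe i.i.d. points $X_1,\dots,X_n$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with density
$$f^\star=Kg^\star:=k*g^\star ,$$
and we want to estimate the density $g^\star$. Conditioning on the total count reduces Poisson observations to this model. We assume the following throughout.

**Assumption A.** The known density $k$ is continuous and strictly positive, and $|\hat k(m)|\asymp\langle m\rangle^{-\beta}$ for $m\in\mathbb Z^d$, where $\beta>d$ and $\beta\ge2$.

Examples are the wrapped Laplace density ($d=1$, $\beta=2$) and wrapped Matérn densities.

**Notation.** We write $\langle m\rangle=(1+|m|^2)^{1/2}$, and $H^a$ for the $L^2$-Sobolev space of order $a$. The law of $X_1$ is $P$ and the empirical measure is $P_n$. For nonnegative functions,
$$\mathrm{KL}(g\|h)=\int\Big(g\log\frac gh-g+h\Big)\le\int\frac{(g-h)^2}{h},\qquad \mathrm{Hel}^2(g,h)=\int(\sqrt g-\sqrt h)^2 .$$
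For densities, $\frac14\|g-h\|_1^2\le\mathrm{Hel}^2(g,h)\le\min\{\mathrm{KL}(g\|h),\|g-h\|_1\}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $k$, $d$, the initialization and fixed class parameters such as $s$ and $R$. All results hold for $n\ge n_0$, where $n_0$ is such a constant.

### 1.1 Hölder Balls and the Minimax Rate

Let $\mathcal G_s(R)$ be the set of densities with $\|g\|_{C^s}\le R$. This norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest ones. As usual, no positive lower bound on $g$ is imposed. We always take $R\ge R_0$ for a sufficiently large constant $R_0(s,\beta,d)$.

Our benchmark is the following version of the classical deconvolution rate, proved in Appendix A.2.

**Proposition 1.** *For each of the losses $\mathrm{KL}(g^\star\|\hat g)$, $\mathrm{Hel}^2(\hat g,g^\star)$ and $\|\hat g-g^\star\|_1$, the minimax risk over $\mathcal G_s(R)$ is of order $n^{-s/(2s+2\beta+d)}$. It is attained by a clipped Fourier projection estimator.*

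### 1.2 Overview of Contributions

**Definition 1.** Fix a density $g_0$ with $\log g_0\in H^\beta$, for example $g_0\equiv1$. The *EM iterates* are
$$g_{t+1}(\theta)=g_t(\theta)\cdot\frac1n\sum_{i=1}^n\frac{k(X_i-\theta)}{(Kg_t)(X_i)} .$$

Our contributions are as follows.

- We bound the risk of EM for every bounded density, which may vanish (Theorem 2). We also prove a lower bound for *all* iterates past a given horizon (Theorem 3).
- We find the exact rate of optimally stopped EM over $\mathcal G_s(R)$ for every $s>0$ (Theorem 4). It is polynomially slower than the minimax rate, and it stops improving at
$$s_\star:=\frac{6\beta}{2\beta-1}\in(3,4].$$
- We find the exact rate at fixed densities with a zero (Proposition 5) and over classes with a positive floor (Proposition 6). We then give a simple repair (Corollary 2).

## 2 Related Work

**EM for mixing densities.** The basic divergence inequality for EM is due to Csiszár and Tusnády (1984), and we use it in Theorem 3. Resmerita et al. (2007) study a discrepancy principle in function space. The survey of Clason et al. (2018, Sec. 4.2) records the lack of a convergence theory for the iterates and asks about other stopping rules. Chae et al. (2018) propose early-stopped EM as a smooth estimator, and Pouchol and Verdier (2019) study its sparse limits. Recent rates for likelihood-based deconvolution rely on explicit smoothing or sieves (Kim and Sen, 2026; Di Marzio et al., 2026). We know of no published rate, upper or lower, for estimating $g^\star$ by the unmodified iteration.

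**Object-dependent resolution.** The resolution and noise of EM are known to vary with the local intensity, both from experiments (Liow and Strother, 1993) and from linearized calculations (Barrett et al., 1994). Our results determine what this costs in the rate. Shifted versions of EM, related to Corollary 2, go back to Byrne (1998).

**Early stopping and localization.** Vaškevičius et al. (2020) and Paik et al. (2025) derive risk bounds for mirror descent from potential inequalities. For least squares, Wegel et al. (2025) combine localization with confinement of the iterates to a dilated convex body. We prove a confinement of this kind for $\log g_t$ and use it for lower bounds. The dual variable in our proof is the one used for entropic Landweber methods (Burger et al., 2020; Jin, 2022). Theorem 3 follows the principle of Chatterjee (2014): an estimator is far from the truth if it fits the data better than every nearby point.

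## 3 Main Results

Our bounds involve two quantities.

**Definition 2.** For $T\ge1$, the *approximation error* and the *noise level* are
$$\mathcal A_T(g)=\inf_{u\in H^\beta}\Big\{\mathrm{KL}(g\|e^u)+\frac{1+\|u\|_{H^\beta}^2}{T}\Big\},\qquad \varepsilon_T^2=\frac{T^{1+d/(2\beta)}}{n}.$$
We call $T$ a *polynomial horizon* if $T\ge n^{c_0}$ and $\varepsilon_T\le n^{-c_0}$ for a fixed $c_0>0$. Only $n_0$ depends on $c_0$.

The logarithm of a Hölder density need not be smooth or even finite. The approximation error nevertheless decays polynomially.

**Lemma 1.** *If $s\le s_\star$, then $\mathcal A_T(g)\lesssim T^{-s/(s+2\beta)}$ for all $g\in\mathcal G_s(R)$ and $T\ge1$.*

We prove Lemma 1 in Appendix A.3. For $s>2$ the proof uses the local scale of a nonnegative function from Fefferman and Phong (1978) and the gradient inequality of Glaeser (1963).

### 3.1 A Risk Bound for Bounded Densities

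**Theorem 2.** *Let $g^\star\le R$ and let the integer $T$ be a polynomial horizon. With probability at least $1-2/n$,*
$$\mathrm{KL}(g^\star\|g_T)\lesssim\mathcal A_T(g^\star)+\varepsilon_T^2 ,$$
*and for every $t\le T$ we can write $\log g_t=u_t+z_t$ with*
$$\|u_t\|_{H^\beta}^2\lesssim T\big(\mathcal A_T(g^\star)+\varepsilon_T^2\big),\qquad\|z_t\|_2\lesssim\varepsilon_T .$$

The proof is in Appendix A.4.

### 3.2 Lower Bounds Along the Whole Path

The next result shows that once EM has fitted the noise, no later iterate recovers.

**Theorem 3.** *Let $g^\star\le R$, and let $g^\star\ge1/R$ on a cube of side $1/R$. Let the integer $T$ be a polynomial horizon with $\mathcal A_T(g^\star)\lesssim\varepsilon_T^2$. There is an integer constant $C_1$ such that, with probability at least $1-6/n$,*
$$\inf_{t\ge C_1T}\mathrm{Hel}^2(g_t,g^\star)\gtrsim\varepsilon_T^2 .$$

The proof is in Appendix A.5. Since $\mathcal A_T$ is nonincreasing in $T$, applying Theorem 2 at horizon $C_1T$ gives a dichotomy.

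**Corollary 1.** *In the setting of Theorem 3, with probability at least $1-8/n$, every iterate satisfies either $\mathrm{Hel}^2(g_t,g^\star)\gtrsim\varepsilon_T^2$ or*
$$\log g_t=u+z,\qquad\|u\|_{H^\beta}^2\lesssim T\varepsilon_T^2,\qquad\|z\|_2^2\lesssim\varepsilon_T^2 .\tag{1}$$

A density of the form (1) cannot reproduce fine relative variations. To make this precise, let $\nu=\lceil\beta\rceil$. For a profile $\Psi:[0,1]^d\to[0,\infty)$ define
$$c(\Psi)=\inf\big\{\|\sqrt G-\sqrt\Psi\|_2^2+\|\log G-\pi\|_2^2\big\},$$
where the infimum is over positive functions $G$ on $[0,1]^d$ and polynomials $\pi$ of degree less than $\nu$. We also fix a bump $\psi=\partial_1^\nu\chi$ with $\chi\in C_c^\infty((0,1)^d)$ and $\|\psi\|_\infty=1/2$.

**Lemma 2.** *Let $U$ be a union of cubes $Q=\theta_Q+[0,\rho]^d$ from the grid of mesh $\rho$, where $1/\rho$ is an integer. Let $h(\theta)=A\,\Psi((\theta-\theta_Q)/\rho)$ on each $Q$, with $A>0$. If $\log g=u+z$, then*
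$$\int_U(\sqrt g-\sqrt h)^2\ge A\big(c(\Psi)|U|-C\rho^{2\beta}\|u\|_{H^\beta}^2-2\|z\|_2^2\big).$$
*Moreover, $c(y\mapsto y_1^p)>0$ for every $p>0$, and $c(1+\tau\psi)\gtrsim\tau^2$ uniformly in $\tau\in(0,1]$.*

We prove Lemma 2 in Appendix A.6.

### 3.3 Proof Outline of Theorems 2 and 3

For Theorem 2, we write $\log g_t=K^*v_t+z_t$, where $z_t$ collects high-frequency and second-order noise. The variable $v_t$ performs perturbed gradient descent in $L^2(P)$. The nonlinear perturbation is controlled by the errors $\mathrm{KL}(f^\star\|Kg_t)$, whose sum is bounded. Grönwall's inequality then bounds both the risk and the size of $v_t$.

Theorem 3 cannot be proved by linearization, because $t$ is unbounded. We instead perturb $g^\star$ by $O(\varepsilon_T)$ so that the log-likelihood gains order $\varepsilon_T^2/T$. EM achieves half of this gain within $O(T)$ steps and keeps it forever. A localized bound on the likelihood shows that no density within Hellinger distance $c\,\varepsilon_T$ of $g^\star$ gains as much.

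## 4 Applications

All results in this section are proved in Appendix A.7.

### 4.1 Hölder Balls

Let $\bar s=\min\{s,s_\star\}$ and
$$\Delta_n=n^{-\bar s/(2\bar s+2\beta+d+\bar sd/(2\beta))}.$$

**Theorem 4.** *Let $s>0$.*

*(i) Let $T=\lceil\Delta_n^{-(\bar s+2\beta)/\bar s}\rceil$. For every $g^\star\in\mathcal G_s(R)$, we have $\mathrm{KL}(g^\star\|g_T)\lesssim\Delta_n$ with probability at least $1-2/n$.*

*(ii) There is a $g^\star\in\mathcal G_s(R)$, which may depend on $n$, such that $\inf_{t\ge0}\mathrm{Hel}^2(g_t,g^\star)\gtrsim\Delta_n$ with probability at least $1-8/n$.*

*Consequently,*
$$\sup_{g^\star\in\mathcal G_s(R)}\mathbb E\Big[\inf_{t\ge0}\mathrm{Hel}^2(g_t,g^\star)\Big]\asymp\Delta_n .$$

**Minimax sub-optimality.** Part (ii) also bounds the KL and $L^1$ errors from below. By Proposition 1, EM misses the minimax rate by a power of $n$ in all three losses and for every $s>0$. This holds even if the stopping rule knows $g^\star$.

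Heuristically, $T$ steps resolve frequencies up to $(\gamma T)^{1/(2\beta)}$ where the density has height $\gamma$. By the time the faint regions are resolved, the bright regions have been overfitted.

### 4.2 Densities with a Zero

The saturation at $s_\star$ already occurs at one fixed density.

**Proposition 5.** *Let $p>0$ and $g^\star(\theta)\propto|\sin\pi\theta_1|^p$. With probability at least $1-10/n$,*
$$\inf_{t\ge0}\mathrm{Hel}^2(g_t,g^\star)\asymp\inf_{t\ge0}\mathrm{KL}(g^\star\|g_t)\asymp n^{-(p+1)/(2p+1+2\beta+d+pd/(2\beta))}.$$

For example, take Laplace noise and $g^\star(\theta)=1-\cos2\pi\theta$. The best iterate has error of order $n^{-2/7}$. This density has every Hölder smoothness, so Proposition 1 gives estimators with error $O(n^{-\alpha})$ for each $\alpha<1/2$.

### 4.3 Densities with a Positive Floor

Exact zeros are not needed for the loss to appear.

**Proposition 6.** *Let $s<2$. There is a constant $\gamma_0>0$ such that, uniformly in $\gamma\in[\Delta_n,\gamma_0]$,*
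$$\sup_{g^\star\in\mathcal G_s(R),\ g^\star\ge\gamma}\mathbb E\Big[\inf_{t\ge0}\mathrm{Hel}^2(g_t,g^\star)\Big]\asymp\frac1\gamma\big(n\gamma^{d/(2\beta)}\big)^{-2s/(2s+2\beta+d)} .$$
*On the same class, a clipped projection estimator has risk $\lesssim\gamma^{-1}n^{-2s/(2s+2\beta+d)}$.*

Thus EM behaves as if it had only $n\gamma^{d/(2\beta)}$ observations. This suggests raising the floor artificially.

**Corollary 2.** *Let $s<\beta$. Independently replace each observation, with probability $1/2$, by a uniform point. Run EM on the new sample for $T=\lceil n^{2\beta/(2s+2\beta+d)}\rceil$ steps and return the density $\hat g\propto(2g_T-1)_+$. For every $g^\star\in\mathcal G_s(R)$, with probability at least $1-2/n$,*
$$\mathrm{Hel}^2(\hat g,g^\star)\le\|\hat g-g^\star\|_1\lesssim n^{-s/(2s+2\beta+d)} .$$

Replacing half of the data by pure noise therefore improves the worst-case rate of EM by a power of $n$.

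## 5 Discussion

Early stopping does not make EM minimax optimal over Hölder balls, for two reasons. A single stopping time cannot suit both bright and faint regions, which produces the term $\bar sd/(2\beta)$ in the exponent. In addition, the logarithm of a smooth density is singular at a zero, which produces the threshold $s_\star$.

Our rates are exact for the Hellinger and KL errors. For the $L^1$ error we prove sub-optimality but do not determine the rate. Assumption A excludes Gaussian noise, blurs that vanish somewhere, and the Radon transform. Exact rates in those models remain open.

## A Proofs

### A.1 Preliminaries

Let $K^*v(\theta)=\int k(x-\theta)v(x)\,dx$. By Assumption A, $K^*:L^2\to H^\beta$ is an isomorphism and $\|Kh\|_2\asymp\|h\|_{H^{-\beta}}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Since $k\asymp1$, we have $\|v\|\asymp\|v\|_2$.

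For a density $g$, set
$$f_g=Kg,\qquad q_g=f_g/f^\star,\qquad\delta_g=q_g-1,\qquad\ell(g)=\mathrm{KL}(f^\star\|f_g).$$
Then
$$q_g\asymp1,\quad\ell(g)\asymp\|\delta_g\|^2,\quad\|\delta_g\|_\infty\lesssim\mathrm{Hel}(g,g^\star),\quad\int(K^*v)(g-g^\star)=(v,\delta_g).\tag{2}$$
If $g^\star\le R$, the identity $g-g^\star=2\sqrt{g^\star}(\sqrt g-\sqrt{g^\star})+(\sqrt g-\sqrt{g^\star})^2$ gives
$$\Big|\int h(g-g^\star)\Big|\le2\sqrt R\,\|h\|_2\,\mathrm{Hel}(g,g^\star)+\|h\|_\infty\,\mathrm{Hel}^2(g,g^\star).\tag{3}$$

The EM update multiplies $g$ by $r_g=\bar r_g+\xi_g$, where
$$\bar r_g=K^*(1/q_g),\qquad\xi_g(\theta)=(P_n-P)\big[k(\cdot-\theta)/f_g\big].$$
We have $r_g\asymp1$, $\bar r_g\asymp1$ and $\int\xi_g\,g=0$.

We use two standard facts.

**(F1)** For $a>d/2$, the space $H^a$ is an algebra embedded in the continuous functions. If $F$ is smooth near a compact interval $I$, then $h\mapsto F(h)$ maps $H^a$-bounded sets of $I$-valued functions to $H^a$-bounded sets (Bahouri et al., 2011, Sec. 2.8).

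**(F2)** Let $Y=\sup_F|(P_n-P)F|$ over a separable class of functions bounded by $B$ with variances at most $\sigma^2$. By Talagrand's inequality (Massart, 2000), with probability at least $1-1/n$,
$$|Y-\mathbb EY|\le\tfrac12\mathbb EY+C\big(\sigma\sqrt{\log n/n}+B\log n/n\big).$$

**Lemma A.1.** *Let $g^\star\le R$, let the real number $T$ be a polynomial horizon, and write $\varepsilon=\varepsilon_T$. With probability at least $1-2/n$, every density $g$ satisfies $\xi_g=K^*\alpha_g+\xi'_g$ with*
$$\|\alpha_g\|\lesssim\varepsilon/\sqrt T,\qquad\|\xi'_g\|_2\lesssim\varepsilon/T,\qquad\|\xi'_g\|_\infty\lesssim\varepsilon\log n/T .$$
*On this event, $\|\xi_g\|_\infty\lesssim\varepsilon/\sqrt T$, and for all densities $g$ and $\tilde g$,*
$$\Big|\int\xi_{\tilde g}\,(g-g^\star)\Big|\le\frac{\ell(g)}4+\frac{C\varepsilon^2+\mathrm{Hel}^2(g,g^\star)}T.\tag{4}$$

*Proof.* Let $N=T^{1/(2\beta)}$, so that $\log n\le N^d\le n^{1/3}$ and $\varepsilon^2/T=N^d/n$. Write $e_m(x)=\exp(2\pi i\,m\cdot x)$.

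Since $|\hat f_g|\le|\hat k|$ and $\beta>d$, we have $\|f_g\|_{H^{\beta/2}}\lesssim1$. By (F1), $1/f_g=\sum_lc_le_l$ with $\sum_l\langle l\rangle^\beta|c_l|^2\lesssim1$.

Let $\mu_g$ be the signed measure $(P_n-P)/f_g$, so that $\xi_g=K^*\mu_g$. Let $\alpha_g$ be the part of its Fourier series with $\langle m\rangle\le N$, and put $\xi'_g=\xi_g-K^*\alpha_g$.

*The $L^2$ bounds.* With $Z_j=(P_n-P)e_{-j}$, Cauchy–Schwarz gives $|\hat\mu_g(m)|^2\lesssim\sum_j\langle m-j\rangle^{-\beta}|Z_j|^2$. Hence, uniformly in $g$,
$$\|\alpha_g\|^2+T\|\xi'_g\|_2^2\lesssim\sum_m\min\{1,N/\langle m\rangle\}^{2\beta}|\hat\mu_g(m)|^2\lesssim\sum_jb_j|Z_j|^2=:Y^2 ,$$
with deterministic weights satisfying $\max_jb_j\lesssim1$ and $\sum_jb_j\lesssim N^d$.

The variable $Y$ is the supremum of $|(P_n-P)F|$ over the functions $F=\mathrm{Re}\sum_ja_j\sqrt{b_j}\,e_{-j}$ with $\|a\|_{\ell_2}\le1$. These have variance $\lesssim1$ and supremum norm $\lesssim N^{d/2}$. Also $\mathbb EY^2\lesssim N^d/n$. By (F2), $Y^2\lesssim N^d/n$ with probability at least $1-1/n$.

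*The uniform bound.* For $M\in\{N,2N,4N,\dots\}$, let $k_M$ be the part of the Fourier series of $k$ with $M<\langle m\rangle\le2M$. Then $\|k_M\|_2\lesssim M^{d/2-\beta}$ and $\|k_M\|_\infty\lesssim M^{d-\beta}$. We have
$$\xi'_g=\sum_{M,l}c_lS_{M,l},\qquad S_{M,l}(\theta)=(P_n-P)[e_l\,k_M(\cdot-\theta)].$$
Each $S_{M,l}$ is a trigonometric polynomial of degree at most $2M$. Its supremum norm is therefore at most twice its maximum modulus on a fixed grid of $O(M^d)$ points. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, for all $M$ and $l$,
$$\|S_{M,l}\|_\infty\lesssim\big(M^{d/2-\beta}n^{-1/2}+M^{d-\beta}n^{-1}\big)\log(nM\langle l\rangle).$$
We sum over $M$ and $l$, using $\beta>d$, $N^d\le n$ and $\sum_l|c_l|\log(2\langle l\rangle)\lesssim1$. This gives $\|\xi'_g\|_\infty\lesssim N^{d/2-\beta}n^{-1/2}\log n=\varepsilon\log n/T$.

*The consequences.* The bound on $\|\xi_g\|_\infty$ follows because $\log n\le\sqrt T$. For (4), apply (2) to $K^*\alpha_{\tilde g}$ and (3) to $\xi'_{\tilde g}$, then use Young's inequality and $\varepsilon\log n\to0$. ∎

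For a cube $Q$ of the grid of mesh $\rho$, write $\psi_Q=\psi((\cdot-\theta_Q)/\rho)$. These functions have disjoint supports and integral zero.

**Lemma A.2.** *For coefficients $|\omega_Q|\le1$,*
$$\Big\|K\sum_Q\omega_Q\psi_Q\Big\|_2\lesssim\rho^\beta,\qquad\|K\psi_Q\|_2\gtrsim\rho^{\beta+d/2},\qquad\|K\psi_Q\|_\infty\lesssim\rho^\beta .$$

*Proof.* The sum has $L^2$ norm at most $1$. It has $H^{-\nu}$ norm $\lesssim\rho^\nu$, because $\psi=\partial_1^\nu\chi$. Interpolation gives the first bound.

The second follows from $\rho^d\asymp\|\psi_Q\|_2^2\le\|\psi_Q\|_{H^{-\beta}}\|\psi_Q\|_{H^\beta}$ and $\|\psi_Q\|_{H^\beta}\lesssim\rho^{d/2-\beta}$.

For the third, sum the bound $|\hat\psi_Q(m)|\lesssim\rho^d|\rho m|^\beta(1+|\rho m|)^{-d-1}$ against $\langle m\rangle^{-\beta}$. ∎

**Lemma A.3.** *Let $\sigma:\mathbb T^d\to(0,2]$ be measurable. If $u$ is smooth, $|u|\lesssim1/\sigma$, and $|D^ju|\lesssim\sigma^{-j}$ for $1\le j\le\nu$, then $\|u\|_{H^\beta}^2\lesssim I:=\int\sigma^{-2\beta}$.*

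*Proof.* For $j\in\{1,\nu\}$ we have $2\beta/j>1$ and $\|u\|_{W^{j,2\beta/j}}\lesssim I^{j/(2\beta)}$. Choose $\vartheta$ with $\beta=(1-\vartheta)+\vartheta\nu$. Then $\frac{1-\vartheta}{2\beta}+\frac{\vartheta\nu}{2\beta}=\frac12$. Complex interpolation (Bergh and Löfström, 1976, Thm. 6.4.5) gives
$$\|u\|_{H^\beta}\lesssim\|u\|_{W^{1,2\beta}}^{1-\vartheta}\|u\|_{W^{\nu,2\beta/\nu}}^{\vartheta}\lesssim I^{1/2}.\qquad∎$$

**A family of test densities.** Fix a smooth density $g_\circ$ that vanishes on $U_\circ=\{0\le\theta_1\le1/2\}$. Let $1/\rho$ be an even integer, let $\rho^s\le2\gamma\le1/2$, and let $\omega_Q\in\{0,1\}$. Define
$$g_{\gamma,\rho,\omega}=(1-2\gamma)g_\circ+2\gamma+\rho^s\sum_{Q\subset U_\circ}\omega_Q\psi_Q .\tag{5}$$
These densities are at least $\gamma$. For large $R_0$, they belong to $\mathcal G_s(R_0)$ and are at least $1/R_0$ on a cube of side $1/R_0$.

### A.2 Proof of Proposition 1

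**Upper bound.** Let $N=n^{1/(2s+2\beta+d)}$ and $\tilde g=\sum_{\langle m\rangle\le N}(P_ne_{-m})\,e_m/\hat k(m)$. Jackson's theorem and a variance calculation give
$$\mathbb E\|\tilde g-g^\star\|_2^2\lesssim N^{-2s}+N^{2\beta+d}/n\asymp N^{-2s}.$$
Put $h=\max\{\tilde g,\gamma\}$. Then $|h-g^\star|\le|\tilde g-g^\star|+\gamma$ and $\mathrm{KL}(g^\star\|h)\le\|h-g^\star\|_2^2/\gamma$. Normalizing $h$ does not increase the KL error and at most doubles the $L^1$ error. The choice $\gamma=N^{-s}$ gives risk $\lesssim N^{-s}$ in all three losses.

If instead $g^\star\ge\gamma$ for a given $\gamma$, then $|h-g^\star|\le|\tilde g-g^\star|$. The KL risk is then $\lesssim N^{-2s}/\gamma$, which is the last claim of Proposition 6.

**Lower bound.** Take (5) with $2\gamma=\rho^s$. Two members whose labels differ on an eighth of the cubes have $\mathrm{Hel}^2\gtrsim\rho^s$. By Lemma A.2, the KL divergence between their $n$-sample laws is $\lesssim n\rho^{2s+2\beta}$.

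Choose $\rho$ to be a small multiple of $1/N$. The divergence is then a small multiple of $\rho^{-d}$. The Varshamov–Gilbert bound and Theorem 2.5 of Tsybakov (2009) give squared Hellinger risk $\gtrsim N^{-s}$. The other two losses are larger. ∎

### A.3 Proof of Lemma 1

We treat functions as periodic on $\mathbb R^d$. Let $\rho\in(0,1]$. Mollify $g$ at scale $\rho$ with a smooth compactly supported kernel of order at least $s$, and add a large constant times $\rho^s$. This gives a smooth $G$ with
$$g+\rho^s\le G\le g+C\rho^s,\qquad\|G\|_{C^s}\lesssim1,\qquad|D^jG|\lesssim\rho^{s-j}\ \text{ for integers }j\ge s.\tag{6}$$

**The case $s\le2$.** For later use, suppose that $g\ge\gamma\ge0$ and put $\tau=\rho^s/(\gamma+\rho^s)$. Then $G\ge\rho^s/\tau$, so $\mathrm{KL}(g\|G)\lesssim\tau\rho^s$. Also $|D^jG|/G\lesssim\tau\rho^{-j}$ for $j\ge s$.

If $s>1$, positivity and Taylor's formula give $h|DG|\le G+Ch^s$ for all $h>0$. Taking $h=G^{1/s}$ gives $|DG|/G\lesssim\sqrt\tau/\rho$. For $s\le1$ this bound follows from the previous paragraph.

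The chain rule now gives $|D^j\log G|\lesssim\tau\rho^{-j}$ for $j\ge2$. Since $\beta\ge2$, interpolation between integer orders yields $\|\log G\|_{H^\beta}\lesssim\log(e/\rho)+\tau\rho^{-\beta}$. Therefore
$$\mathcal A_T(g)\lesssim\tau\rho^s+\frac{\log^2(e/\rho)+\tau^2\rho^{-2\beta}}T.\tag{7}$$
Taking $\gamma=0$ and $\rho=T^{-1/(s+2\beta)}$ proves the claim.

**The case $2<s\le s_\star$.** Recall that $s_\star\le4$, and let $\rho=T^{-1/(s+2\beta)}$. Now $\log G$ can have narrow valleys. We fill each one to a height determined by its curvature.

*Step 1: the local scale.* Let
$$\lambda=\max\{G^{1/s},\,|D^2G|^{1/(s-2)}\},$$
where $|D^2G|$ is the operator norm. Then $\rho\le\lambda\lesssim1$. For a unit vector $e$, positivity at $\theta\pm he$ gives
$$\big|h\,\partial_eG+\tfrac{h^3}6\partial_e^3G\big|\le G+\tfrac{h^2}2|D^2G|+Ch^s ,$$
where the cubic term is absent if $s\le3$. Taking $h=\lambda$ and $h=2\lambda$ shows that $|D^jG|\lesssim\lambda^{s-j}$ for all $j<s$.

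Fix $\theta$ and write $\lambda=\lambda(\theta)$. By Taylor's formula, for $|\theta'-\theta|\le\kappa\lambda$ with $\kappa\le1$,
$$|G(\theta')-G(\theta)|\lesssim\kappa\lambda^s,\qquad|D^2G(\theta')-D^2G(\theta)|\lesssim\kappa^{\min\{1,s-2\}}\lambda^{s-2}.\tag{8}$$
With $\kappa=1$, this and positivity give $h|DG|\le G+Ch^2\lambda^{s-2}$ for $h\le\lambda$. Taking $h=(G/\lambda^{s-2})^{1/2}\le\lambda$ yields
$$|DG|\lesssim(G\lambda^{s-2})^{1/2}.\tag{9}$$

Now fix a small constant $\kappa$, and let $B$ be the ball of radius $\kappa\lambda(\theta)$ around $\theta$. By (8), $\lambda\asymp\lambda(\theta)$ on $B$. Moreover, either $G\ge\lambda(\theta)^s/2$ throughout $B$, or $|\partial_e^2G|\ge\lambda(\theta)^{s-2}/2$ throughout $B$ for a fixed direction $e$.

If $|F''|\ge b$ on an interval, then $\{|F|\le y\}$ has length $\lesssim\sqrt{y/b}$. In the second case we apply this to the chords of $B$ parallel to $e$. In both cases we obtain
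$$\big|\{G\le y\lambda(\theta)^s\}\cap B\big|\lesssim\sqrt y\,|B|\qquad\text{for all }y>0.\tag{10}$$

*Step 2: filling the valleys.* Put $\eta=(\rho/\lambda)^{(s+2\beta)/(1+\beta)}\le1$. Let $\Gamma$ be the convolution of $\eta\lambda^s$ with a nonnegative mollifier of radius $\kappa\rho$. By Step 1,
$$\Gamma\asymp\eta\lambda^s,\qquad|D^j\Gamma|\lesssim\Gamma\rho^{-j}.$$
Define $\bar g=G+\Gamma$. Summing (10) over the levels $y=2^i\eta$, with $i\ge0$, gives
$$\frac1{|B|}\int_B\frac{\Gamma^2}{\bar g}\lesssim\eta\lambda^s\sum_{i\ge0}2^{-i}\sqrt{2^i\eta}\lesssim\eta^{3/2}\lambda^s=\rho^s\Big(\frac\rho\lambda\Big)^{\frac{3(s+2\beta)}{2(1+\beta)}-s}\le\rho^s .$$
Here $\eta$ and $\lambda$ are evaluated at the center of $B$. The last exponent is nonnegative exactly when $s\le s_\star$.

By Besicovitch's covering theorem, $[0,1]^d$ is covered by such balls with total volume $\lesssim1$. Hence $\int\Gamma^2/\bar g\lesssim\rho^s$. Together with (6), this gives
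$$\mathrm{KL}(g\|\bar g)\le\int(\bar g-g)^2/\bar g\lesssim\rho^s .$$

*Step 3: smoothness of the logarithm.* Let $\sigma=\min\{\rho,(\bar g/\lambda^{s-2})^{1/2}\}$. Then $|D^jG|\lesssim\bar g\sigma^{-j}$ for all $j\ge1$:

- for $j=1$, by (9);
- for $2\le j<s$, because $\lambda^{s-j}\le\lambda^{s-2}\rho^{2-j}$;
- for $j\ge s$, by (6).

The same bound holds for $D^j\Gamma$. Thus $|D^j\log\bar g|\lesssim\sigma^{-j}$, and also $|\log\bar g|\lesssim\log(e/\rho)\lesssim1/\sigma$.

The definition of $\eta$ gives $\lambda^{(s-2)\beta}\asymp T\,\Gamma^{1+\beta}$. Since $\Gamma\le\bar g$,
$$\int\sigma^{-2\beta}\lesssim\rho^{-2\beta}+T\int\frac{\Gamma^{1+\beta}}{\bar g^\beta}\le\rho^{-2\beta}+T\int\frac{\Gamma^2}{\bar g}\lesssim T\rho^s .$$
Lemma A.3 yields $\|\log\bar g\|_{H^\beta}^2\lesssim T\rho^s$. Hence $\mathcal A_T(g)\lesssim\rho^s$. ∎

### A.4 Proof of Theorem 2

We work on the event of Lemma A.1 and write $\varepsilon=\varepsilon_T$. A subscript $t$ denotes evaluation at $g_t$, and $D_t=\mathrm{KL}(g^\star\|g_t)$.

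Let $\phi(y)=y-\log(1+y)$. Then
$$\log r_t=\log\bar r_t+\xi_t+\zeta_t,\qquad\zeta_t=\phi(\bar r_t-1)-\phi(r_t-1).$$
We have $\bar r_t-1=-K^*(\delta_t/q_t)$, so $\|\bar r_t-1\|_\infty\lesssim\|\bar r_t-1\|_{H^\beta}\lesssim\sqrt{\ell_t}$. Since $|\phi'(y)|\lesssim|y|$ when $1+y\asymp1$,
$$\|\zeta_t\|_\infty\lesssim\varepsilon\sqrt{\ell_t/T}+\varepsilon^2/T.\tag{11}$$

**Step 1: the mixture errors are summable.** Jensen's inequality gives $\log\bar r_t\ge K^*\log(1/q_t)$, and hence $\int g^\star\log\bar r_t\ge\ell_t$. As $\int\xi_tg_t=0$,
$$D_t-D_{t+1}=\int g^\star\log r_t\ge\ell_t-\int\xi_t(g_t-g^\star)-\|\zeta_t\|_\infty .$$
By (4) and (11),
$$D_{t+1}\le(1+1/T)D_t-\ell_t/2+C\varepsilon^2/T .$$
Since $D_0\lesssim1$, iterating this inequality gives, for all $t\le T$,
$$D_t\lesssim1,\qquad\sum_{j<T}\ell_j\lesssim1,\qquad D_T\lesssim D_t+\varepsilon^2.\tag{12}$$

**Step 2: the dual recursion.** The identity $1/q-1=-\delta+\delta^2/q$ gives
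$$\log r_t=K^*(w_t-\delta_t)+\xi'_t+\zeta_t,\qquad w_t=\delta_t^2/q_t-(K^*)^{-1}\phi(\bar r_t-1)+\alpha_t .$$
The function $\phi(y)/y^2$ is smooth on $(-1,\infty)$, so (F1) gives $\|\phi(\bar r_t-1)\|_{H^\beta}\lesssim\|\delta_t\|^2$. By (2),
$$\|w_t\|\lesssim\|\delta_t\|_\infty\|\delta_t\|+\|\alpha_t\|\lesssim\sqrt{\ell_tD_t}+\varepsilon/\sqrt T .$$

Define
$$v_0=(K^*)^{-1}\log g_0,\qquad v_{t+1}=v_t-\delta_t+w_t,\qquad z_t=\sum_{j<t}(\xi'_j+\zeta_j).$$
Then $\log g_t=K^*v_t+z_t$. By (11), (12) and Cauchy–Schwarz, $\sum_{j<T}\|\zeta_j\|_\infty\lesssim\varepsilon$. Thus, for $t\le T$,
$$\|z_t\|_2\lesssim\varepsilon,\qquad\|z_t\|_\infty\le C\varepsilon\log n\le1/4 .$$

**Step 3: comparison with a reference point.** Let $u=K^*\bar v\in H^\beta$ be arbitrary. Put $b=\mathrm{KL}(g^\star\|e^u)$ and $V_t=\|v_t-\bar v\|$. Expanding the divergences gives
$$\int(\log g_t-u)(g_t-g^\star)=\mathrm{KL}(g_t\|e^u)+D_t-b\ge D_t-b .$$
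By (3), $\int z_t(g_t-g^\star)\le D_t/2+C\varepsilon^2$. By (2), it follows that
$$(v_t-\bar v,\delta_t)\ge D_t/2-b-C\varepsilon^2 .$$
We expand $V_{t+1}^2$ and use $\|w_t-\delta_t\|^2\lesssim\ell_t+\varepsilon^2$:
$$\begin{aligned}V_{t+1}^2&\le V_t^2-D_t+2b+CV_t\big(\sqrt{\ell_tD_t}+\varepsilon/\sqrt T\big)+C(\ell_t+\varepsilon^2)\\&\le(1+C\ell_t+1/T)V_t^2-D_t/2+2b+C(\ell_t+\varepsilon^2).\end{aligned}$$
By (12), the product of the factors $1+C\ell_t+1/T$ over $t<T$ is bounded. Grönwall's inequality, applied to $V_t^2+\frac12\sum_{j<t}D_j$, gives
$$\max_{t\le T}V_t^2+\sum_{t<T}D_t\lesssim1+\|u\|_{H^\beta}^2+T(b+\varepsilon^2).$$

Choose $u$ to attain $\mathcal A_T(g^\star)$ within a factor of two. The bound on $V_t$ gives the claimed decomposition with $u_t=K^*v_t$. Averaging the last inequality of (12) over $t<T$ gives the bound on $D_T$. ∎

### A.5 Proof of Theorem 3

Write $\varepsilon=\varepsilon_T$ and $L(g)=P_n\log q_g$. We work on the event of Lemma A.1 at horizon $T$. There, the previous proof gives $D_T\lesssim\varepsilon^2$.

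**Step 1: a nearby density that overfits.** Let $N=\lceil T^{1/(2\beta)}\rceil$. Consider the cubes $Q$ of mesh $1/N$ inside the cube on which $g^\star\ge1/R$. Their number is of order $N^d$. For signs $\omega_Q$, put
$$F_Q=K\psi_Q/f^\star,\qquad F_\omega=\sum_Q\omega_QF_Q .$$
These functions have mean zero under $P$. By Lemma A.2, $PF_\omega^2\lesssim1/T$ and $\|F_\omega\|_\infty\lesssim N^{d-\beta}$.

The same lemma gives $\|F_Q\|_\infty^2/PF_Q^2\lesssim N^d\le n$. Hence $\mathbb E(P_nF_Q)^4\lesssim(PF_Q^2/n)^2$, and Hölder's inequality gives $\mathbb E|P_nF_Q|\gtrsim N^{-\beta-d/2}n^{-1/2}$. Therefore
$$Y:=\max_\omega P_nF_\omega=\sum_Q|P_nF_Q|\qquad\text{satisfies}\qquad\mathbb EY\gtrsim N^{d/2-\beta}n^{-1/2}\asymp\varepsilon/T .$$
The two deviation terms in (F2) are $o(\varepsilon/T)$, since $N^d/\log n\to\infty$ and $N^{3d}\lesssim n$. So $Y\gtrsim\varepsilon/T$ with probability at least $1-1/n$.

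By Bernstein's inequality and a union bound over $\omega$, with probability at least $1-1/n$, every $\omega$ satisfies
$$P_nF_\omega^2\le2PF_\omega^2+C\|F_\omega\|_\infty^2N^d/n\lesssim1/T .$$

Take the maximizing $\omega$ and set $g'=g^\star+c_1\varepsilon\sum_Q\omega_Q\psi_Q$. This is a density with $|g'-g^\star|\lesssim\varepsilon g^\star$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, a small constant $c_1$ gives
$$L(g')\ge c_1\varepsilon Y-c_1^2\varepsilon^2P_nF_\omega^2\ge2c_2\,\varepsilon^2/T$$
for a constant $c_2>0$.

**Step 2: EM catches up.** Let $g^+=g'r_{g'}$ be the EM update of $g'$. The weights
$$p_i(\theta)=\frac{k(X_i-\theta)}{n\,f_{g'}(X_i)\,r_{g'}(\theta)}$$
sum to one and satisfy $\int g^+p_i=1/n$. Also $r_t/r_{g'}=\sum_ip_i\,f_{g'}(X_i)/f_{g_t}(X_i)$. Take logarithms, apply Jensen's inequality and integrate against $g^+$. This gives the inequality of Csiszár and Tusnády:
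$$\mathrm{KL}(g^+\|g_t)-\mathrm{KL}(g^+\|g_{t+1})=\int g^+\log r_t\ge\mathrm{KL}(g^+\|g')+L(g')-L(g_t).\tag{13}$$

We have $\|r_{g'}-1\|_\infty\lesssim\|\delta_{g'}\|_\infty+\|\xi_{g'}\|_\infty\lesssim\varepsilon$. So $g^+=(1+h)g^\star$ with $\|h\|_\infty\lesssim\varepsilon$. Moreover, $\log y\le y-1$ implies
$$\int g^\star|\log(g^\star/g_T)|\le D_T+\|g^\star-g_T\|_1\lesssim\varepsilon .$$
Therefore
$$\mathrm{KL}(g^+\|g_T)=\mathrm{KL}(g^+\|g^\star)+D_T+\int h\,g^\star\log(g^\star/g_T)\lesssim\varepsilon^2 .$$

EM never decreases the likelihood (Dempster et al., 1977). Summing (13) from $T$ to $t-1$ thus gives $L(g_t)\ge L(g')-C\varepsilon^2/(t-T)$. For a large integer constant $C_1$,
$$L(g_t)\ge c_2\,\varepsilon^2/T\qquad\text{for all }t\ge C_1T.\tag{14}$$

**Step 3: localization.** For a density $g$, put $g^{(y)}=g^\star+y(g-g^\star)$. Then $\log q_g=\int_0^1(f_g-f^\star)/f_{g^{(y)}}\,dy$, and so
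$$L(g)=-\ell(g)+\int_0^1\!\!\int\xi_{g^{(y)}}\,(g-g^\star)\,d\theta\,dy .$$
Apply (4) at horizon $\kappa T$ for a constant $\kappa\in(0,1)$. With probability at least $1-2/n$, every density $g$ satisfies
$$L(g)\le C\kappa^{d/(2\beta)}\frac{\varepsilon^2}T+\frac{\mathrm{Hel}^2(g,g^\star)}{\kappa T},$$
where $C$ does not depend on $\kappa$. Choose $\kappa$ with $C\kappa^{d/(2\beta)}\le c_2/2$. Then (14) forces $\mathrm{Hel}^2(g_t,g^\star)\ge\kappa c_2\varepsilon^2/2$ for all $t\ge C_1T$. The failure probabilities add up to $6/n$. ∎

### A.6 Proof of Lemma 2

Split the Fourier series of $u$ at frequency $1/\rho$. The high part has $L^2$ norm at most $\rho^\beta\|u\|_{H^\beta}$. The derivatives of order $\nu$ of the low part have $L^2$ norm $\lesssim\rho^{\beta-\nu}\|u\|_{H^\beta}$. Poincaré's inequality on each cube gives polynomials $\pi_Q$ of degree less than $\nu$ with
$$\sum_Q\int_Q(u-\pi_Q)^2\lesssim\rho^{2\beta}\|u\|_{H^\beta}^2 .$$
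Rescale $Q$ to the unit cube and apply the definition of $c(\Psi)$ to $g/A$ and $\pi_Q-\log A$. This gives
$$c(\Psi)|Q|\le\frac1A\int_Q(\sqrt g-\sqrt h)^2+\int_Q(u+z-\pi_Q)^2 .$$
Summing over $Q$ proves the inequality.

For the last two claims, note that polynomials of degree less than $\nu$ form a finite-dimensional space, which is closed under almost everywhere convergence.

If $c(y_1^p)=0$, a subsequence of near-minimizers satisfies $\pi_i\to p\log y_1$ almost everywhere. This is impossible.

If $c(1+\tau_i\psi)/\tau_i^2\to0$, we may assume that $\tau_i\to\tau\in[0,1]$. Along a subsequence of near-minimizers, almost everywhere,
$$\frac{\sqrt{G_i}-\sqrt{1+\tau_i\psi}}{\tau_i}\to0,\qquad\frac{\log G_i-\pi_i}{\tau_i}\to0 .$$
Hence $\pi_i/\tau_i$ converges almost everywhere to $\tau^{-1}\log(1+\tau\psi)$, or to $\psi$ if $\tau=0$. This limit is nonzero and vanishes on an open set, so it is not a polynomial. ∎

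### A.7 Proofs for Section 4

Meshes are always rounded down so that their reciprocals are even integers.

**Proof of Proposition 5.** Write $g^\star=c_p|\sin\pi\theta_1|^p$ with $|\theta_1|\le1/2$. Let
$$a=\frac{p+1}{p+2\beta},\qquad T=\big\lceil n^{1/(a+1+d/(2\beta))}\big\rceil,\qquad\rho=T^{-1/(p+2\beta)} .$$
Then $\varepsilon_T^2\asymp T^{-a}=\rho^{p+1}$, which is the claimed rate.

*Upper bound.* Let $\varphi\ge0$ be smooth, supported in $(-1/2,1/2)$ and equal to one near zero. Put
$$\bar g=c_p\big(\sin^2\pi\theta_1+\rho^2\varphi(\theta_1/\rho)\big)^{p/2}.$$
Since $\bar g\ge g^\star$, we have $\mathrm{KL}(g^\star\|\bar g)\le\int(\bar g-g^\star)\lesssim\rho^{p+1}$. Lemma A.3 with $\sigma=\rho+|\theta_1|$ gives $\|\log\bar g\|_{H^\beta}^2\lesssim\rho^{1-2\beta}=T\rho^{p+1}$. Thus $\mathcal A_T(g^\star)\lesssim\varepsilon_T^2$, and Theorem 2 gives the upper bound.

*Lower bound.* By Corollary 1, it suffices to consider iterates satisfying (1). Take a mesh $\rho'\approx c_3\rho$ and apply Lemma 2 with
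$$U=\{0\le\theta_1\le\rho'\},\qquad\Psi=y_1^p,\qquad A=c_p(\pi\rho')^p .$$
We have $|U|=\rho'$, $\rho'^{2\beta}T\varepsilon_T^2\lesssim c_3^{2\beta-1}\rho'$ and $\varepsilon_T^2=o(\rho')$. For a small constant $c_3$, the lemma gives $\int_U(\sqrt{g_t}-\sqrt h)^2\gtrsim\rho^{p+1}$.

Since $\int_U(\sqrt{g^\star}-\sqrt h)^2\lesssim\rho^{p+5}$, the triangle inequality gives $\mathrm{Hel}^2(g_t,g^\star)\gtrsim\rho^{p+1}$. ∎

**Proof of Theorem 4.** The stated $T$ is a polynomial horizon, and $T^{-\bar s/(\bar s+2\beta)}\asymp\varepsilon_T^2\asymp\Delta_n$. Since $\mathcal G_s(R)\subset\mathcal G_{\bar s}(CR)$, Lemma 1 gives $\mathcal A_T(g^\star)\lesssim\varepsilon_T^2$ uniformly over the class. Theorem 2 proves (i).

For (ii), suppose first that $s\ge s_\star$. We have $s_\star/(s_\star+2\beta)=3/(2+2\beta)$, which is the exponent $a$ above for $p=2$. So Proposition 5 has rate $\Delta_n$ at $g^\star=1-\cos2\pi\theta_1\in\mathcal G_s(R_0)$. Its lower bound uses only the event of Corollary 1.

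Now let $s<s_\star$. Take $g^\star$ from (5) with
$$\omega\equiv1,\qquad2\gamma=\rho^s,\qquad\rho\approx c_3T^{-1/(s+2\beta)} .$$
The constants of Corollary 1 are uniform over the family (5), so they do not depend on $c_3$. For an iterate satisfying (1), apply Lemma 2 with $U=U_\circ$, $\Psi=1+\psi$ and $A=\rho^s$. Since $T\varepsilon_T^2\asymp T^{2\beta/(s+2\beta)}$, it gives
$$\mathrm{Hel}^2(g_t,g^\star)\ge\rho^s\big(c-Cc_3^{2\beta}-C\Delta_n\big)\gtrsim\Delta_n$$
for a small constant $c_3$. Corollary 1 covers all other iterates.

The statement in expectation follows from $\mathrm{Hel}^2\le2$ and $1/n\le\Delta_n$. ∎

**Proof of Proposition 6.** Let
$$\rho=\big(n\gamma^{d/(2\beta)}\big)^{-1/(2s+2\beta+d)},\qquad T=\lceil\rho^{-2\beta}/\gamma\rceil .$$
The condition $\gamma\ge\Delta_n$ gives $\rho^s\le\Delta_n\le\gamma$. We have $\varepsilon_T^2\asymp\rho^{2s}/\gamma$, which is the claimed rate. In particular, $T$ is a polynomial horizon uniformly in $\gamma$.

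By (7) and $s<\beta$, every density in the class satisfies $\mathcal A_T(g^\star)\lesssim\rho^{2s}/\gamma$. Theorem 2 gives the upper bound.

For the lower bound, take $g^\star$ from (5) with $\omega\equiv1$ and mesh $\rho'\approx c_3\rho$. For an iterate satisfying (1), apply Lemma 2 with $U=U_\circ$, $A=2\gamma$ and $\Psi=1+\tau\psi$, where $\tau=\rho'^s/(2\gamma)$. This gives
$$\mathrm{Hel}^2(g_t,g^\star)\ge\frac{\rho^{2s}}\gamma\big(c\,c_3^{2s}-Cc_3^{2\beta}-C\gamma\big).$$
Choose $c_3$ small, which is possible because $s<\beta$, and then choose $\gamma_0$ small. Corollary 1 covers all other iterates. The projection estimator was treated in Appendix A.2. ∎

**Proof of Corollary 2.** The new sample is i.i.d. with mixing density $\tilde g=(1+g^\star)/2$, and $\|\log\tilde g\|_{C^s}\lesssim1$. Let $u_\rho$ be the mollification of $\log\tilde g$ at scale $\rho$, with the kernel of Appendix A.3. Then $\|u_\rho-\log\tilde g\|_\infty\lesssim\rho^s$, so $\mathrm{KL}(\tilde g\|e^{u_\rho})\lesssim\rho^{2s}$.

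Interpolation between $L^2$ and $H^\nu$ gives $\|u_\rho-u_{2\rho}\|_{H^\beta}\lesssim\rho^{s-\beta}$. Since $s<\beta$, summing over dyadic scales gives $\|u_\rho\|_{H^\beta}\lesssim\rho^{s-\beta}$. With $\rho=T^{-1/(2\beta)}$ we obtain
$$\mathcal A_T(\tilde g)\lesssim T^{-s/\beta}\asymp\varepsilon_T^2\asymp n^{-2s/(2s+2\beta+d)} .$$
Theorem 2 gives $\|g_T-\tilde g\|_1\lesssim n^{-s/(2s+2\beta+d)}$. Taking the positive part of $2g_T-1$ does not increase its $L^1$ distance to $g^\star$, and normalizing at most doubles it. Hence $\|\hat g-g^\star\|_1\le4\|g_T-\tilde g\|_1$. ∎
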